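\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\myparatight}[1]{\smallskip\noindent{\bf #1:}~}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}
\title{TreeRecover: Recovering from Poisoning Attacks in Federated Learning at Near-Optimal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Once the malicious clients in a federated learning system have been detected, the server has to repair the global model. FedRecover showed experimentally that information stored during training makes this cheaper for the clients than training from scratch. Its cost still grows linearly with the number $n$ of clients and the number $T$ of training rounds, and its analysis assumes a bound on the error of its own estimates. How much work recovery requires has remained open.

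We answer this question for smooth, strongly convex losses with condition number $\kappa$. For identically distributed clients, the total work is $\kappa$ stochastic gradients per malicious client, up to logarithmic factors. Our method, \emph{TreeRecover}, spends $O(\kappa\log^2 n)$ gradients per removed client and restores the optimal statistical error. This holds for arbitrary malicious messages and any order of detection, and the error degrades optimally when some attackers are missed. Conversely, no training protocol with a history of size $Q$ permits recovery from $m$ malicious clients with $o(\kappa m/\log Q)$ gradients, once $m$ and the dimension exceed a multiple of $\log Q$. For heterogeneous clients we determine the optimal cost of one recovery up to a universal constant, and hence the level of heterogeneity at which history stops helping.
\end{abstract}

\section{Introduction}
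In federated learning (FL)~\cite{mcmahan}, a server trains a global model from gradients that $n$ clients compute on their own data. Malicious clients can poison this model~\cite{fang,bagdasaryan}. Robust aggregation limits the damage but cannot remove it~\cite{yin,karimireddy}, and a detector~\cite{fldetector} usually identifies attackers only after they have acted. The server must then recover a clean model. Training from scratch for $T$ rounds does so at a cost of about $nT$ gradient computations.

Cao et al.~\cite{fedrecover} formulated this recovery problem and proposed FedRecover, which estimates most client updates from the training history. It saves about 88\% of the clients' work in their experiments. Their theorem assumes that every estimate has error at most some number $M$, although the attacker has shaped the history from which the estimates are made. They leave open what happens when an attack targets the whole pipeline of training, detection, and recovery.

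This raises a basic question. \emph{If the server designs the whole pipeline and the attacker adapts to it, how much work must the clients do to regain the accuracy of training from scratch?}

\myparatight{Our work} Let $\kappa$ be the condition number, $\sigma^2$ the variance of a mini-batch gradient, and $\zeta^2$ the heterogeneity of the clients. Suppose that $m\le n/2$ clients are malicious and that training may use $Q\ge(nT)^3$ gradient evaluations on $T$ mini-batches per client. Under the assumptions of Section~\ref{sec:theory}, the optimal total cost of recovery is
\begin{equation}\label{eq:law}
\Theta\!\left(\min\left\{nT,\ \frac{\kappa m}{\ln Q}\Big(1+\frac{T\zeta^2}{\sigma^2}\Big)\right\}\right).
\end{equation}
For $\zeta=0$, the cost is governed by the number of attackers, and the size of the training run enters only through a logarithm. For $\zeta>0$, a fraction of the retraining cost proportional to $\zeta^2$ is unavoidable. The lower bound holds for every $Q\ge nT$. It also allows the server to store $Q$ arbitrary bits computed from the raw data, which covers Hessian sketches and distilled datasets.

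TreeRecover comes within logarithmic factors of~\eqref{eq:law} in a harder setting. Attackers may be exposed one at a time in an order of their choice, the detector may err, and $m$ is unknown. The method keeps a binary tree over the clients. Each node holds a model for its own clients and an unbiased estimate of their gradient at that model. A parent needs only about half the squared error of its children, so few gradients suffice to compute it. Unbiasedness makes the errors of different nodes average out. Removing a client requires recomputing one path.

Our contributions are as follows.
\begin{itemize}
\item We give a recovery method whose cost for identically distributed clients is independent of $T$. It tolerates repeated and imperfect detection (Theorem~\ref{thm:tree}).
\item We prove a lower bound for arbitrary training protocols and histories, and show that it gives the exact order of the cost (Theorems~\ref{thm:lower} and~\ref{thm:sharp}, Corollary~\ref{cor:cost}).
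\item We show that with exact gradients, the setting of the analysis in~\cite{fedrecover}, a history of gradients is worth no more than a warm start (Theorem~\ref{thm:exact}).
\end{itemize}

\section{Background and Related Work}
\subsection{Background on FL}
Let $H\subseteq[n]$ be the set of benign clients, with $n\ge2$ and $h=|H|\ge1$. Client $i\in H$ draws mini-batches $z_{i,1},z_{i,2},\dots$ from a distribution $P_i$, and all these draws are independent. A model $w\in\R^d$ has loss $\ell(w;z)$ on a mini-batch $z$. For nonempty $U\subseteq H$ we write
\[
f_i(w)=\E_{z\sim P_i}\ell(w;z),\qquad f_U=\frac1{|U|}\sum_{i\in U}f_i .
\]
The objective is $f=f_H$, with minimizer $w^*$. A \emph{call} $(i,t,w)$ asks client $i$ for $\nabla\ell(w;z_{i,t})$. Like~\cite{fedrecover}, we charge one unit for each gradient that a client computes.

\subsection{Recovering from Poisoning Attacks}
FedRecover adapts the quasi-Newton estimates of DeltaGrad~\cite{deltagrad} to FL. With correction period $T_c$ it makes $\Omega(hT/T_c)$ calls. Jiang et al.~\cite{crab} reduce the stored history, and Khan et al.~\cite{khan} test FedRecover against attacks that evade the detector. We know of no published lower bound on recovery cost that allows arbitrary training.

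\subsection{Machine Unlearning}
The closest complexity results concern unlearning. Allouah et al.~\cite{allouah} use robust training to obtain a starting point whose quality does not depend on the deleted data, and then run full-batch gradient descent. Van Waerebeke et al.~\cite{when} bound the ratio of unlearning time to retraining time. Their lower bound comes from a privacy constraint and concerns algorithms that start from the trained optimum alone. Their later method~\cite{vru} uses variance reduction around that optimum. It needs gradients of the deleted data, which must obey the same regularity assumptions as the rest, and its guarantee is a fraction of the retraining cost. In our setting the removed clients behave arbitrarily, and the lower bound follows from accuracy alone.

\subsection{Techniques We Build On}
Our gradient estimator is that of SVRG~\cite{svrg}, whose statistical use goes back to~\cite{frostig}. Lemma~\ref{lem:sgd} follows the analysis of Stich~\cite{stich}. Recomputing only the affected shards or tree nodes is a standard idea in unlearning~\cite{sisa,ginart}, and Ullah and Arora~\cite{ullah} combine a tree over time with variance reduction. Training on random subsets of clients appears in~\cite{ensemble}, and we use the geometric median as in~\cite{minsker}. Our lower bound extends the two-point contamination argument~\cite{chen,karimireddy} to many hypotheses. Its treatment of stored bits is an instance of Yao's box problem~\cite{yao}.

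\section{Problem Definition}
\subsection{Threat Model}
\myparatight{Attacker's goals} The attacker wants to make the recovered model inaccurate or its recovery expensive.

\myparatight{Attacker's capabilities} The attacker chooses at most $m$ clients before any randomness is drawn. These clients answer calls with arbitrary vectors. The server is not compromised. The detector maintains a trusted set $A$, which starts as $[n]$ and shrinks over time. In Theorem~\ref{thm:tree} the attacker also decides whom the detector removes and when. In the other results the detector reveals $H$ exactly at the end of training.

\myparatight{Attacker's background knowledge} In Theorems~\ref{thm:tree} and~\ref{thm:sharp} the attacker sees all mini-batches and all of the server's coins, including future ones. In our lower bounds the malicious clients merely follow the protocol on fake data.

\subsection{Design Goals}
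\myparatight{Accurate} Training from scratch on $T$ mini-batches per benign client gives excess loss $O(\sigma^2/(\mu hT))$, where $\mu$ is the strong convexity parameter (Lemma~\ref{lem:local}). We ask for the same bound. The recovered and retrained models are then within mean squared distance $O(\sigma^2/(\mu^2hT))$ of each other.

\myparatight{Efficient} A \emph{$(Q,N)$-scheme} is a randomized algorithm with two phases. In training it makes at most $Q$ adaptive calls with $t\le T$ and stores all answers. It then learns $H$, makes at most $N$ further adaptive calls on old or new mini-batches, and outputs $\hat w$. We want $N$ to be small.

\subsection{Server Requirements}
The server knows the parameters in our assumptions. It can send different models to different clients and have one mini-batch evaluated at two models. TreeRecover stores $O(nd)$ numbers, compared with $O(ndT)$ for FedRecover.

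\section{TreeRecover}
\subsection{Overview}
Every node $v$ of the tree stores a model $x_v$ and a vector $G_v$. The vector estimates the sum of the gradients at $x_v$ of the trusted clients below $v$. The leaves are computed by local training, and each internal node is computed from its children.

Both computations use the following routine. Given a stochastic gradient map $V$, $\mathrm{SGD}(V,w_0,J)$ runs
\[
w_{j+1}=w_j-\frac{2}{\mu(j+16\kappa)}V(w_j),\qquad 0\le j<J,
\]
with fresh randomness in each step. It returns the average of $w_0,\dots,w_{J-1}$ with weights proportional to $j+16\kappa-1$.

\subsection{Estimating Gradients from Historical Information}
\myparatight{Creating history} For a set $U$ of clients, $\mathrm{Local}(U)$ uses the average of $\nabla\ell(w;z_{i,t})$ over $i\in U$ as its $t$th stochastic gradient. It takes $T/3$ steps of size $1/(8L)$ from the origin, where $L$ is the smoothness parameter. From there it runs $\mathrm{SGD}$ for $T/3$ steps and obtains $x_U$. Finally it records, for each $i\in U$, the average $g_{U,i}$ of $\nabla\ell(x_U;z_{i,t})$ over the last $T/3$ mini-batches.

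\myparatight{Using history} Suppose we have a distribution of pairs $(i,a)$, where $i$ is uniform on $U$ and $a$ is a stored model, called an \emph{anchor}. Suppose also that a stored vector $g$ estimates $\E\nabla f_i(a)$. We draw $(i,a)$ and a fresh mini-batch $z$ of client $i$, and use two calls to form
\begin{equation}\label{eq:est}
V(w)=g+\nabla\ell(w;z)-\nabla\ell(a;z).
\end{equation}
We call $\mathrm{SGD}(V,\E a,J)$ a \emph{refinement}.

\subsection{Complete Algorithm}
Let $\Lambda=\lceil\log_2n\rceil$. We place the clients in uniformly random order on the first $n$ leaves of a complete binary tree of depth $\Lambda$. Let $A_v$ be the set of trusted clients below $v$. Nodes with empty $A_v$ are ignored.

\myparatight{Merging} To compute an internal node $v$, take $U=A_v$. The anchor of client $i$ is the model of the child that contains $i$, and $g=|U|^{-1}\sum_{v'}G_{v'}$, summed over the children $v'$. Let $x_v$ be the result of a refinement with $J$ steps. Let $G_v$ be $|U|$ times the average of $J$ fresh evaluations of $V(x_v)$. A merge costs $4J$ calls.

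\myparatight{Training} The leaf of client $i$ stores $(x_{\{i\}},g_{\{i\},i})$ from $\mathrm{Local}(\{i\})$. We merge all internal nodes from the bottom up.

\myparatight{Recovery} When a client is removed, we merge its ancestors again from the bottom up.

\myparatight{Output} The recovered model $\hat w^{(0)}$ is the model at the root. To tolerate $e\ge1$ detection errors, the server instead outputs a minimizer $\hat w^{(e)}$ of $\sum_v|A_v|\,\nm{w-x_v}$, summed over the nodes of depth $\lceil\log_2(16e)\rceil$. This needs no calls, so $e$ can be chosen at any time.

\subsection{Theoretical Analysis}\label{sec:theory}
We state our assumptions and then bound the cost and the error. Throughout, $c$ and $C$ are positive universal constants, $\kappa=L/\mu$, and
\[
s^2=\zeta^2+\sigma^2/T .
\]

\begin{assumption}\label{as:1}
Each mini-batch loss $\ell(\cdot;z)$ is $\mu$-strongly convex and $L$-smooth.
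\end{assumption}
\begin{assumption}\label{as:2}
For all $i\in H$ and all $w$, we have $\E_{z\sim P_i}\nm{\nabla\ell(w;z)-\nabla f_i(w)}^2\le\sigma^2$. Moreover, $\frac1h\sum_{i\in H}\nm{\nabla f_i(w^*)}^2\le\zeta^2$ and $\nm{w^*}\le R$, where $R\ge s/\mu$.
\end{assumption}
\begin{assumption}\label{as:3}
We have $\sigma>0$, $T$ is a multiple of $3$, and $T\ge24\kappa\ln(8+nT\mu^2R^2/\sigma^2)$.
\end{assumption}

Assumption~\ref{as:3} says that training lasts long enough to forget its initialization.

\begin{thm}\label{thm:tree}
Suppose Assumptions~\ref{as:1}--\ref{as:3} hold and $J\ge480\kappa\Lambda$. TreeRecover makes at most $nT+8nJ$ calls in training and at most $4J\Lambda$ calls per removed client. For every attack and every detector the following hold.

(a) Whenever $A=H$, the model $\hat w^{(0)}$ equals a vector $\hat w$ that depends only on $H$, the benign mini-batches, and the server's coins. It satisfies
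\[
\E f(\hat w)-f(w^*)\le\frac{15\sigma^2}{\mu hT}+\frac{6240\,\kappa\Lambda s^2}{\mu hJ}.
\]

(b) If $h\ge n/2$ and $1\le e\le n/16$, then
\[
\E\sup\nm{\hat w^{(e)}-w^*}^2\le C\frac{e\,s^2}{\mu^2n}.
\]
The supremum is over all times at which $|A\triangle H|\le e$, and is zero if there are none.
\end{thm}
\begin{proof}
Every node without a detection error below it agrees with the tree built on $H$ alone. We analyze that tree by induction. Appendix~\ref{ap:tree} gives the details.
\end{proof}

With $J=\lceil480\kappa\Lambda(1+T\zeta^2/\sigma^2)\rceil$, part (a) gives the accuracy of training from scratch. For $\zeta=0$ each removal then costs $O(\kappa\log^2n)$ calls. If $2J\Lambda\le T$, training uses $O(nT)$ calls and at most $2T$ mini-batches per client. Part (a) allows a malicious majority. It also shows that no backdoor survives, since $\hat w$ does not depend on any malicious message. For $e\ge C$, the error in (b) is unavoidable even when training from scratch with $e$ undetected attackers (Appendix~\ref{ap:mask}).

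A refinement also applies to the history of ordinary training, with any aggregation rule. This gives a counterpart of the theorem in~\cite{fedrecover} that needs no assumed bound $M$.

\begin{prop}\label{prop:plain}
Suppose Assumptions~\ref{as:1}--\ref{as:2} hold. In each round $t$, let every benign client report $\nabla\ell(\bar w_t;z_{i,t})$, where the mini-batches of round $t$ are drawn after the global model $\bar w_t$ is fixed. Fix a set $I$ of rounds, and let $\Gamma$ be the average of $\E f(\bar w_t)-f(w^*)$ over $I$. Given $H$, a refinement with $2J$ calls returns $\hat w$ with
\[
\E f(\hat w)-f(w^*)\le\frac{5\sigma^2}{\mu h|I|}+\frac{48\kappa\Gamma}{J}.
\]
\end{prop}
\begin{proof}
See Appendix~\ref{ap:sgd}.
\end{proof}

\section{The Optimal Cost of Recovery}
We now ask whether another way of training, or a richer history, could do much better. We consider many attackers and a dimension that is at least logarithmic in the training budget.

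\begin{assumption}\label{as:4}
We have $\kappa\ge6$, $Q\ge nT$, $C\ln Q\le m\le n/2$, and $d\ge C\ln Q$, for a sufficiently large $C$.
\end{assumption}

\begin{thm}\label{thm:lower}
Suppose Assumptions~\ref{as:3}--\ref{as:4} hold, $R\ge s/\mu$, and $\kappa\le N\le nT$. For every $(Q,N)$-scheme there are an instance satisfying Assumptions~\ref{as:1}--\ref{as:2} and an attack such that
\[
\E\nm{\hat w-w^*}^2\ge\frac c{\mu^2}\left[\frac{\sigma^2}{nT}+\frac1N\min\Big\{\sigma^2,\frac{\kappa s^2m}{n\ln Q}\Big\}\right].
\]
This remains true if, before learning $H$, the server may also store $Q$ bits that are an arbitrary function of its coins and of the $nT$ training mini-batches, real or fake.
\end{thm}
\begin{proof}
The malicious clients make the training data independent of which of many regions contains $w^*$. Hence the history says almost nothing about the loss in the correct region. In that region only a hidden $1/\kappa$ fraction of the mini-batches is informative. Appendix~\ref{ap:lower} gives the details.
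\end{proof}

The factor $\ln Q$ can be attained.

\begin{thm}\label{thm:sharp}
Suppose Assumptions~\ref{as:1}--\ref{as:4} hold, $Q\ge(nT)^3$, and $N\ge2$. There is a $(Q,N)$-scheme that, for every instance and attack, satisfies
\[
\E f(\hat w)-f(w^*)\le\frac{30\sigma^2}{\mu nT}+C\frac{\kappa s^2m}{\mu nN\ln Q}.
\]
\end{thm}
\begin{proof}
We train on many random committees and refine once, anchoring each client at an entirely benign committee that contains it. Appendix~\ref{ap:sharp} gives the details.
\end{proof}

\begin{coro}\label{cor:cost}
Suppose Assumptions~\ref{as:1}--\ref{as:4} hold and $Q\ge(nT)^3$. The least $N$ for which some $(Q,N)$-scheme guarantees expected excess loss at most $100\sigma^2/(\mu nT)$ is given by~\eqref{eq:law}.
\end{coro}
\begin{proof}
Let $N_0$ be the minimum in~\eqref{eq:law}. For the upper bound, use Theorem~\ref{thm:sharp} or run $\mathrm{Local}(H)$ and apply Lemma~\ref{lem:local}. For the lower bound, suppose $N\le nT$ calls suffice. Then so do $N'=\max\{N,\lceil\kappa\rceil\}\le nT$. Since $f(w)-f(w^*)\ge\frac\mu2\nm{w-w^*}^2$, Theorem~\ref{thm:lower} gives $N'\ge cN_0$. Assumptions~\ref{as:3}--\ref{as:4} give $N_0\ge C\kappa$ with $C$ as large as we wish. Hence $N'>\lceil\kappa\rceil$, and so $N=N'$.
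\end{proof}

\myparatight{Effect of the degree of non-iid} By Corollary~\ref{cor:cost}, history saves at most a constant factor once $\zeta^2\ge\sigma^2n\ln Q/(\kappa m)$. This is consistent with the observation in~\cite{fedrecover} that the savings fall as the clients' data become less alike.

\myparatight{Exact gradients} When $\sigma=0$, any recovery scheme can be turned into an optimizer that has no history and starts at a distance $r$ from the optimum, where $r$ does not depend on the target accuracy. For a sufficiently small $c$, put
\[
L_0=cL,\qquad r=\frac{c\,\zeta}{L}\sqrt{\frac m{n\ln Q}} .
\]
Let $\mathcal P$ be the class of problems
\[
\min_{y\in\R^{\lfloor d/2\rfloor}}\ \mu\nm y^2+\frac1{n-m}\sum_{i=1}^{n-m}F_i(y)
\]
whose minimizer $y^*$ has norm at most $r$, and in which each $F_i$ is convex and $L_0$-smooth with $F_i(0)=0$ and $\nm{\nabla F_i(0)}\le L_0r$.

\begin{thm}\label{thm:exact}
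Let $\sigma=0$, $\zeta>0$, $R\ge\zeta/\mu$, and $\delta>0$, and suppose Assumption~\ref{as:4} holds. Suppose a $(Q,N)$-scheme achieves $\nm{\hat w-w^*}\le\delta$ with probability at least $0.9$ for every attack and every instance satisfying Assumptions~\ref{as:1}--\ref{as:2}. Then there is an algorithm without history that, on every problem in $\mathcal P$, finds $y^*$ to within $\delta$ with probability at least $0.8$. It evaluates the value and gradient of individual $F_i$ at most $N$ times.
\end{thm}
\begin{proof}
We hide the problem in a region that training is unlikely to visit. Appendix~\ref{ap:exact} gives the details.
\end{proof}

\section{Discussion and Limitations}
\subsection{Assumptions}
Our error bounds need each mini-batch loss to be smooth and strongly convex. This covers regularized logistic regression with bounded features, but not neural networks. The independence from malicious messages in Theorem~\ref{thm:tree}(a) holds for any loss. We do not cover an attacker who chooses whom to corrupt after seeing the random placement or the mini-batches.

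\subsection{Cost in Practice}
Our constants are large, and we report no experiments. We count gradient evaluations, and the steps of a refinement are sequential. TreeRecover and the scheme of Theorem~\ref{thm:sharp} change the training phase, whereas Proposition~\ref{prop:plain} does not. All three need individual client updates, as FedRecover does.

\section{Conclusion and Future Work}
For smooth, strongly convex losses, we determined the client cost of one recovery up to a universal constant. Repeated recovery under an adversarial detector costs only logarithmically more in total. Closing this logarithmic gap remains open, as does the optimal cost in dimension below $\log Q$.

\appendices

\section{SGD Lemmas and Proof of Proposition~\ref{prop:plain}}\label{ap:sgd}
For $i\in H$ define
\[
D_i(w)=f_i(w)-f_i(w^*)-\ip{\nabla f_i(w^*)}{w-w^*},
\]
and let $D_U$ be the average of $D_i$ over $U$. Thus $D_H=f-f(w^*)$. Strong convexity, and the standard inequality for smooth convex functions applied to each $\ell(\cdot;z)$, give
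\begin{gather}
D_i(w)\ge\tfrac\mu2\nm{w-w^*}^2,\label{eq:sc}\\
\E_{z\sim P_i}\nm{\nabla\ell(w;z)-\nabla\ell(w^*;z)}^2\le2LD_i(w).\label{eq:co}
\end{gather}
The vectors $\nabla f_i(w^*)$ sum to zero over $H$. Hence a uniformly random subset $U\subseteq H$ of fixed size satisfies
\begin{equation}\label{eq:sub}
\E\nm{\nabla f_U(w^*)}^2\le\zeta^2/|U|.
\end{equation}
By the variance of a random vector we mean its mean squared distance from its mean.

\begin{lem}\label{lem:sgd}
Let $U\subseteq H$. Suppose that $V(w)-V(w^*)$ has mean $\nabla D_U(w)$ and second moment at most $2LD_U(w)$ for all $w$. Suppose that $V(w^*)$ has mean $\epsilon$ and variance at most $\nu$. For $\eta\le1/(8L)$, the step $w^+=w-\eta V(w)$ satisfies
\begin{multline}\label{eq:step}
\E\nm{w^+-w^*}^2\le(1-\mu\eta)\nm{w-w^*}^2\\
-\eta\big(D_U(w)-5\nm\epsilon^2/\mu\big)+2\eta^2\nu .
\end{multline}
Moreover, $x=\mathrm{SGD}(V,w_0,J)$ satisfies
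\begin{equation}\label{eq:sgd}
\E D_U(x)\le\frac{5\nm\epsilon^2}\mu+\frac{16L\nm{w_0-w^*}^2}J+\frac{8\nu}{\mu J}.
\end{equation}
\end{lem}
\begin{proof}
Strong convexity, Young's inequality with~\eqref{eq:sc}, and the hypotheses give, respectively,
\begin{align*}
\ip{\nabla D_U(w)}{w-w^*}&\ge D_U(w)+\tfrac\mu2\nm{w-w^*}^2,\\
2|\ip\epsilon{w-w^*}|&\le\tfrac12D_U(w)+4\nm\epsilon^2/\mu,\\
\E\nm{V(w)}^2&\le4LD_U(w)+2\nm\epsilon^2+2\nu .
\end{align*}
Expanding $\nm{w^+-w^*}^2$ and using $4L\eta\le\frac12$ and $2\eta\le1/\mu$ gives~\eqref{eq:step}.

Put $j_0=16\kappa$. Multiply~\eqref{eq:step} at step $j$ by $(j+j_0)(j+j_0-1)$ and sum over $j<J$. The distances telescope, so
\begin{multline*}
\frac2\mu\sum_{j<J}(j+j_0-1)\big(\E D_U(w_j)-5\nm\epsilon^2/\mu\big)\\
\le j_0^2\nm{w_0-w^*}^2+8\nu J/\mu^2 .
\end{multline*}
The weights $j+j_0-1$ sum to at least $J(J+j_0)/2$. Convexity of $D_U$ now gives~\eqref{eq:sgd}.
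\end{proof}

\begin{lem}\label{lem:local}
For $U\subseteq H$, $\mathrm{Local}(U)$ satisfies
\[
\E D_U(x_U)\le\frac{10\nm{\nabla f_U(w^*)}^2}\mu+\frac{37\sigma^2}{\mu|U|T}.
\]
For a uniformly random $U$ of fixed size, the expectation of this bound is at most $37s^2/(\mu|U|)$.
\end{lem}
\begin{proof}
By~\eqref{eq:co} and Jensen's inequality, Lemma~\ref{lem:sgd} applies with $\epsilon=\nabla f_U(w^*)$ and $\nu=\sigma^2/|U|$. By~\eqref{eq:step}, the mean squared distance to $w^*$ after the first $T/3$ steps is at most
\[
R^2\exp\!\Big(-\frac T{24\kappa}\Big)+\frac{5\nm\epsilon^2}{\mu^2}+\frac\nu{4L\mu}.
\]
The first term is at most $\sigma^2/(\mu^2nT)$ by Assumption~\ref{as:3}. Insert this into~\eqref{eq:sgd} with $J=T/3\ge16\kappa$. The last claim follows from~\eqref{eq:sub}.
\end{proof}

\begin{lem}\label{lem:refine}
Fix $U\subseteq H$, the distribution of $(i,a)$, and $g$. Put $B=\E D_i(a)$ and $\epsilon=\nabla f_U(w^*)+g-\E\nabla f_i(a)$. A refinement with $J$ steps returns $x$ with
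\[
\E D_U(x)\le5\nm\epsilon^2/\mu+48\kappa B/J .
\]
\end{lem}
\begin{proof}
By~\eqref{eq:co}, the map~\eqref{eq:est} satisfies Lemma~\ref{lem:sgd} with this $\epsilon$ and with $\nu=2LB$. By~\eqref{eq:sc}, $\nm{\E a-w^*}^2\le2B/\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plain}]
Take $U=H$ and $a=\bar w_t$, with $t$ uniform on $I$ and independent of $i$. Let $g$ be the average of the stored benign updates from these rounds. The expectation of $B$ is $\Gamma$. The vector $\epsilon$ is an average of $h|I|$ martingale differences of variance at most $\sigma^2$. Apply Lemma~\ref{lem:refine} conditionally on the history.
\end{proof}

\section{Proof of Theorem~\ref{thm:tree}}\label{ap:tree}
There are fewer than $2n$ internal nodes, and each leaf has $\Lambda$ ancestors. This gives the two cost bounds.

\myparatight{The ideal tree} Let $H_v$ be the set of benign clients below $v$, and let $h_v=|H_v|$. Since $A$ only shrinks, a node is merged at most once for each value of $|A_v|$. We reserve in advance an independent block of coins and mini-batches for each pair $(v,|A_v|)$. The \emph{ideal tree} is the tree built with $A=H$ from the blocks $(v,h_v)$. It involves no malicious message and no decision of the detector.

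Call $v$ \emph{clean} at a given time if $A_v=H_v$. All descendants of a clean node are clean, and each node is merged after every change below it. By induction on the height, every clean node equals its ideal counterpart. From now on $x_v$ and $G_v$ refer to the ideal tree.

\myparatight{Induction} Condition on the set of leaves that hold benign clients. Then $h_v$ is fixed, and $H_v$ is a uniformly random subset of $H$ of that size. For $h_v\ge1$ define
\[
\Delta_v=\sum_{i\in H_v}D_i(x_v),\qquad E_v=G_v-\sum_{i\in H_v}\nabla f_i(x_v).
\]
We claim that $E_v$ has mean zero given the placement of the clients, and that a node of height $j$ satisfies
\begin{equation}\label{eq:ind}
\E\Delta_v\le\frac{40s^2}\mu,\quad
\frac{\E\nm{E_v}^2}{h_v}\le\frac{3\sigma^2}T+\frac{480j\kappa s^2}J .
\end{equation}
At a leaf, the first bound is Lemma~\ref{lem:local}. The other claims hold because $G_v$ averages $T/3$ gradients on mini-batches that are independent of $x_v$.

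Let $v$ be internal. Write $\Delta$ and $E$ for the sums of $\Delta_{v'}$ and $E_{v'}$ over its nonempty children. Given the placement, the children's errors are independent and centered. Hence
\[
\frac{\E\nm E^2}{h_v}\le\frac{3\sigma^2}T+\frac{480(j-1)\kappa s^2}J\le\frac{3\sigma^2}T+s^2 .
\]
Apply Lemma~\ref{lem:refine} conditionally on the placement and the children. Here $B=\Delta/h_v$ and $\epsilon=\nabla f_{H_v}(w^*)+E/h_v$. The two terms of $\epsilon$ are orthogonal in expectation. Multiplying by $h_v$ gives
\begin{multline}\label{eq:node}
\E\Delta_v\le\frac5\mu\Big(h_v\E\nm{\nabla f_{H_v}(w^*)}^2+\frac{\E\nm E^2}{h_v}\Big)\\
+\frac{48\kappa}J\cdot\frac{80s^2}\mu .
\end{multline}
By~\eqref{eq:sub}, this is at most $(20+8)s^2/\mu$.

Next condition also on $x_v$. By~\eqref{eq:est}, the mean of $G_v$ is $\sum_{i\in H_v}\nabla f_i(x_v)+E$. Thus $E_v-E$ is conditionally centered. By~\eqref{eq:co}, its conditional variance is at most
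\[
\frac{h_v^2}J\,\E\nm{\nabla\ell(x_v;z)-\nabla\ell(a;z)}^2\le\frac{4Lh_v}J(\Delta_v+\Delta).
\]
The right side has expectation at most $480h_v\kappa s^2/J$. This completes the induction.

\myparatight{Part (a)} At the root, $\nabla f_{H_v}(w^*)=0$ and $\Delta_v=h(f(x_v)-f(w^*))$. So~\eqref{eq:node} gives
\[
\mu\,\E\Delta_v\le15\sigma^2/T+(2400\Lambda+3840)\kappa s^2/J .
\]

\myparatight{Part (b)} There are fewer than $32e$ nodes of depth $\lceil\log_2(16e)\rceil$, and each has at most $n/(8e)$ leaves. If $|A\triangle H|\le e$, at most $e$ of them are not clean. These contain at most $n/8\le h/4$ clients. Therefore the clean nodes have total weight at least $3h/4$, and the others have total weight at most $h/4$.

Let $\tau=\nm{\hat w^{(e)}-w^*}$. Moving from $w^*$ to $\hat w^{(e)}$ changes the distance to a clean node's model by at least $\tau-2\nm{x_v-w^*}$, and the distance to any other model by at least $-\tau$. The weighted sum of distances does not increase. Hence $\frac h2\tau\le2\sum_vh_v\nm{x_v-w^*}$, where we have extended the sum to all nonempty ideal nodes of this depth. Jensen's inequality and~\eqref{eq:sc} give
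\[
\tau^2\le\frac{16}h\sum_vh_v\nm{x_v-w^*}^2\le\frac{32}{\mu h}\sum_v\Delta_v .
\]
The right side does not depend on the time. Take the supremum and apply~\eqref{eq:ind}.\hfill$\square$

\section{Hiding the Optimum During Training}\label{ap:mask}
\begin{lem}\label{lem:mask}
Let $m\le n/2$, $1\le k\le m/(2\cdot10^8)$, and $\gamma>0$ with $\gamma^2\le s^2m/(4\cdot10^4nk)$. For each $\theta\in\{\pm k^{-1/2}\}^k$ there is a joint law of an array $(\xi_{i,t})_{i\in[n],t\ge1}$ of vectors in $\R^k$ and a variable $\mathcal E$, which determines a set $H$ of $n-m$ clients, with the following properties.

(i) The law of $\Xi=(\xi_{i,t})_{i\in[n],t\le T}$ does not depend on $\theta$.

(ii) With probability at least $0.97$, $\mathcal E$ is \emph{good} in the following sense. Given $\mathcal E$, the rows are independent. Each row $i\in H$ is i.i.d.\ with variance at most $\sigma^2/2$ and some mean $\bar\xi_i$. The average $\bar\xi$ of these means satisfies
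\[
\nm{\bar\xi-\gamma\theta}\le\frac\gamma{100},\qquad
\frac1h\sum_{i\in H}\nm{\bar\xi_i-\bar\xi}^2\le\frac{\zeta^2}2 .
\]
\end{lem}
\begin{proof}
Put $T_0=T$ if $\sigma^2/T\ge\zeta^2$, and $T_0=1$ otherwise. Let $q=m/(100nkT_0)$. Let $\pi$ be the law of $T_0$ independent Bernoulli$(q)$ bits, and let $p=1-\pi(0)\le qT_0$.

Independently for each client $i$ and coordinate $j\le k$, draw a vector in $\R^{T_0}$. It equals $0$ with probability $\pi(0)/(1+p)$. For every nonzero $b\in\{0,1\}^{T_0}$, it equals each of $b$ and $-b$ with probability $\pi(b)/(1+p)$. These probabilities sum to one. Multiply this vector by $\gamma/(q\sqrt k)$ to obtain the $j$th coordinates of $\xi_{i,1},\dots,\xi_{i,T_0}$. So far $\theta$ has not been used.

Call a client \emph{consistent} if, for every $j$, none of its $j$th coordinates has sign opposite to $\theta_j$. This has probability $(1+p)^{-k}\ge1-m/(100n)$. By Markov's inequality, at least $n-m$ clients are consistent with probability at least $0.99$. In that case let $H$ be the first $n-m$ of them. Otherwise let $H=[n-m]$.

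Given the set of consistent clients, the rows are independent. Each consistent row is i.i.d.\ from the law $P_\theta$ with independent coordinates $(\gamma\theta_j/q)\cdot\mathrm{Bernoulli}(q)$. This law has mean $\gamma\theta$ and second moment $\gamma^2/q\le s^2T_0/400$.

{\bf Case I: $\sigma^2/T\ge\zeta^2$.} Draw all entries with $t>T$ independently from $P_\theta$. Let $\mathcal E$ be the set of consistent clients. When $H$ is consistent, $\bar\xi_i=\gamma\theta$ and the variance is at most $\sigma^2/200$.

{\bf Case II: $\sigma^2/T<\zeta^2$.} Put $\xi_{i,t}=\xi_{i,1}$ for all $t$, and let $\mathcal E$ be the whole array. The rows have variance zero given $\mathcal E$. Given a consistent set of size at least $n-m$,
\[
\E\nm{\bar\xi-\gamma\theta}^2\le\frac{\gamma^2}{qh}\le\frac{\gamma^2}{10^6},\qquad
\E\frac1h\sum_{i\in H}\nm{\bar\xi_i}^2\le\frac{\zeta^2}{200}.
\]
By Markov's inequality, each inequality in (ii) fails with probability at most $0.01$.
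\end{proof}

\myparatight{Undetected attackers} Apply the lemma with $k=1$, $m=e\ge2\cdot10^8$, the largest allowed $\gamma$, and the loss $\frac\mu2\nm w^2-\xi w_1$. The training data have the same law for $\theta=\pm1$, while $w_1^*$ is within $\gamma/(100\mu)$ of $\gamma\theta/\mu$ for good $\mathcal E$. Hence any training on $T$ mini-batches per client with $e$ undetected attackers has worst-case mean squared error $\Omega(es^2/(\mu^2n))$. The heterogeneity part of this bound is known~\cite{karimireddy}.

\myparatight{Building blocks} Let $k=\lceil128\ln(10^6Q^2)\rceil$. By Hoeffding's inequality, a random point of $\{\pm k^{-1/2}\}^k$ has inner product above $1/8$ with a given point with probability at most $\exp(-k/128)$. Greedy selection therefore gives a set $\mathcal C$ of at least $10^6Q^2$ such points with pairwise inner products at most $1/8$. By Assumption~\ref{as:4}, this $k$ is allowed in Lemma~\ref{lem:mask} and $k\le d/2$.

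Fix a smooth cutoff $\omega:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1.1]$ and $0$ on $[1.2,\infty)$. Define
\[
\Psi(x)=22\int_0^{\nm x}\min\{(t-1.05)_+,\,0.15\}\,dt .
\]
In any dimension, $\Psi$ is convex, $22$-smooth, $4$-Lipschitz, and zero for $\nm x\le1.05$. For $1.1<\nm x<1.2$ its Hessian eigenvalues are $22$ and $22(1-1.05/\nm x)\ge1$. All functions below have Lipschitz gradients, so it suffices to check Hessian bounds almost everywhere. Unused coordinates of $\R^d$ enter only through the quadratic term of the loss.

\section{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}
It suffices to prove the two terms separately. For the first, take no attackers and the loss $\frac\mu2\nm w^2-\xi w_1$, where $\xi\sim\mathcal N(\pm\alpha,\sigma^2)$ and $\alpha^2=\sigma^2/(8nT)$. The server sees at most $2nT$ mini-batches, so the two cases have KL divergence at most $1/2$. By Pinsker's inequality, it mistakes the sign of $w_1^*=\pm\alpha/\mu$ with probability at least $1/4$. We turn to the second term.

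\myparatight{The losses} Fix a smooth convex $\psi:\R\to\R$ that vanishes on $(-\infty,0.92]$ and has slope $1$ on $[0.95,\infty)$. For $x=(u,y)\in\R^k\times\R$, $\vartheta\in\mathcal C$, and $S=\pm1$, let
\[
\phi_{\vartheta,S}(x)=\omega(\nm x)\,\psi\big(\ip\vartheta u+Sy/100\big),
\]
and let $\phi_{\vartheta,0}=0$. The gradients and Hessians of these functions are bounded in norm by a universal constant $C_0\ge1$. The support of $\phi_{\vartheta,S}$ lies in
\[
\mathcal R_\vartheta=\{x:\nm x\le1.2,\ \ip\vartheta u\ge0.908\}.
\]
These closed regions are disjoint. Indeed, $\nm{\vartheta+\vartheta'}\le1.5$, so a common point would give $1.816\le\ip{\vartheta+\vartheta'}u\le1.8$.

Put $\lambda=1/(46C_0)$ and $\gamma=(1+\lambda)\mu\rho$, where $\rho>0$ is given by
\[
\mu^2\rho^2=\min\Big\{\frac{\sigma^2}\kappa,\ \frac{s^2m}{16\cdot10^4nk}\Big\}.
\]
A mini-batch is $z=(\xi,(S_\vartheta)_{\vartheta\in\mathcal C})$, with $\xi\in\R^k$ and $S_\vartheta\in\{-1,0,1\}$. With $x=w/\rho=(u,y)$, its loss is
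\[
\frac\mu2\nm w^2-\rho\ip\xi u+\lambda L\rho^2\Big[C_0\Psi(x)+\sum_\vartheta\phi_{\vartheta,S_\vartheta}(x)\Big].
\]
The bracket is convex. For $\nm x<1.1$ each term is convex. For $1.1<\nm x<1.2$ at most one $\phi$ is active, and $C_0\Psi$ compensates for it. For $\nm x>1.2$ only $\Psi$ remains. The bracket is also $23C_0$-smooth in $x$. The loss is therefore $\mu$-strongly convex and $(\mu+L/2)$-smooth, and Assumption~\ref{as:1} holds.

\myparatight{The random instance} Draw $\theta$ uniformly from $\mathcal C$, and then draw $(\xi_{i,t})$ and $\mathcal E$ from Lemma~\ref{lem:mask}. Let $\beta^2=\kappa/(24N)$ with $\beta>0$. Independently of these variables, draw i.i.d.\ \emph{tables} $X_\vartheta$, $\vartheta\in\mathcal C$. A table consists of a uniform sign $\chi_\vartheta$ and entries $S_{i,t,\vartheta}$ for all $i$ and $t$. Given the sign, the entries are independent. Each equals $\pm1$ with probability $(1\pm\beta\chi_\vartheta)/(2\kappa)$, and $0$ otherwise.

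Every client, benign or not, answers according to $z_{i,t}=(\xi_{i,t},(S_{i,t,\vartheta})_\vartheta)$. Since the regions are disjoint, a call reads at most one entry of one table.

Fix $\theta$, all signs, and a good $\mathcal E$. Then the benign mini-batches are independent, and identically distributed within each client. The malicious clients can generate their own mini-batches separately. The gradient variance is at most $\sigma^2/2+(\lambda LC_0\rho)^2/\kappa\le\sigma^2$. Also $\nabla f_i-\nabla f=(\bar\xi-\bar\xi_i,0)$ everywhere, so the heterogeneity is at most $\zeta^2$.

Within distance $0.04$ of $x=(\theta,0)$, the function $\Psi$ vanishes, $\omega=1$, only the region $\mathcal R_\theta$ is active, and $\psi$ has slope $1$. There $f/(\mu\rho^2)$ equals a constant plus
\[
\tfrac12\nm x^2-\ip{\bar\xi}u/(\mu\rho)+\lambda\ip\theta u+\lambda\beta\chi_\theta y/100 .
\]
Its stationary point is
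\begin{equation}\label{eq:opt}
u^*=\bar\xi/(\mu\rho)-\lambda\theta,\qquad y^*=-\lambda\beta\chi_\theta/100 .
\end{equation}
This point is within $0.03$ of $(\theta,0)$, so $w^*=\rho(u^*,y^*)$. In particular $\nm{w^*}\le2\rho\le R$, and Assumption~\ref{as:2} holds.

\myparatight{The history is nearly independent of $X_\theta$} We return to the unconditioned experiment. Let $Y$ consist of the entries read in training and the $Q$ stored bits. Given $\Xi$ and the server's coins, $Y$ determines the whole history and takes at most $6^Q$ values.

Let $K=10^4Q$. For the analysis only, draw a uniformly random $K$-element subset $\mathcal J\subseteq\mathcal C$ that contains $\theta$. Let $Z$ consist of $\Xi$, the coins, $\mathcal J$, and the tables outside $\mathcal J$. Given $Z$, the tables in $\mathcal J$ are independent. For each value of $Z$, their mutual informations with $Y$ therefore sum to at most the entropy of $Y$, which is at most $2Q$ nats.

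By Lemma~\ref{lem:mask}(i), given $Z$ the index $\theta$ is uniform on $\mathcal J$ and independent of the tables and of $Y$. Moreover, $X_\theta$ is independent of $(Z,\theta)$. Hence
\[
I(X_\theta;Y,Z,\theta)=I(X_\theta;Y\mid Z,\theta)\le2Q/K .
\]
By Pinsker's inequality, the joint law of $X_\theta$ and $(Y,Z,\theta)$ is within total variation distance $0.01$ of the product of its marginals. The set $H$ and the vectors $\xi_{i,t}$ with $t>T$ can be generated from $(\Xi,\theta)$ and independent randomness. The same bound therefore holds when they are appended to $(Y,Z,\theta)$.

\myparatight{Recovery cannot find the sign} Use the output to guess $\chi_\theta$, by taking the negative of the sign of its $y$-coordinate. Modify the recovery so that it aborts before reading any table in $\mathcal J\setminus\{\theta\}$. The original run is independent of $\mathcal J$ given $\theta$, and it reads at most $N\le Q$ tables during recovery. So it aborts with probability at most $NK/|\mathcal C|\le0.01$.

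The modified run uses only $(Y,Z,\theta)$, the appended variables, and at most $N$ entries of $X_\theta$. Under the product law, each newly read entry is a fresh sample given $\chi_\theta$. The KL divergence between the two signs is thus at most
\[
\frac{N\beta}\kappa\ln\frac{1+\beta}{1-\beta}\le\frac{3N\beta^2}\kappa=\frac18 .
\]
By Pinsker's inequality, the modified run guesses correctly with probability at most $5/8$ under this law. The original guess is therefore correct with probability at most $5/8+0.02$ under the true law.

With probability at least $3/8-0.05>0.3$, the guess is wrong and $\mathcal E$ is good. On that event~\eqref{eq:opt} gives
\[
\nm{\hat w-w^*}^2\ge(\lambda\beta\rho/100)^2=c\,\kappa\rho^2/N .
\]
By averaging, some choice of $\theta$, the signs, and a good $\mathcal E$ has this error with probability at least $0.3$. Since $k=O(\ln Q)$, this gives the second term.\hfill$\square$

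\section{Proof of Theorem~\ref{thm:sharp}}\label{ap:sharp}
Let $b=\lceil n\ln Q/(24m)\rceil$. By Assumption~\ref{as:4}, $b\le n/4$. Draw $K=\lceil nQ^{1/8}\ln n\rceil$ independent uniformly random $b$-element subsets of $[n]$, called committees. Run $\mathrm{Local}$ on every committee and every singleton, always using the first $T$ mini-batches. Since $Q\ge(nT)^3$, this takes $(Kb+n)T\le Q$ calls.

After $H$ is revealed, let $U_i$ be the first committee that contains $i\in H$ and lies in $H$. If there is none, let $U_i=\{i\}$. A given committee qualifies with probability
\[
\frac bn\prod_{j=1}^{b-1}\frac{h-j}{n-j}\ge\frac1n\Big(1-\frac{4m}{3n}\Big)^{b-1}\ge\frac{Q^{-1/8}}n ,
\]
where we used $1-x\ge\exp(-2x)$ on $[0,2/3]$. So no committee qualifies with probability at most $1/n$.

Run one refinement with $U=H$ and $J=\lfloor N/2\rfloor$. The anchor of $i$ is $x_{U_i}$, and $g=\frac1h\sum_{i\in H}g_{U_i,i}$. The anchors depend only on the committees and the first $2T/3$ benign mini-batches of each client. Given the anchors, the errors of the vectors $g_{U_i,i}$ are independent and centered. Hence $\E\nm\epsilon^2\le3\sigma^2/(hT)$.

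If a committee qualifies for $i$, then $U_i$ is uniform among the $b$-element subsets of $H$ that contain $i$, independently of the data. Choosing a uniform $i$ and then such a subset is the same as choosing a uniform subset and then a uniform member. Lemma~\ref{lem:local} therefore gives
\[
\E B\le\frac{37s^2}{\mu b}+\frac1n\cdot\frac{37s^2}\mu\le\frac{74s^2}{\mu b}.
\]
Lemma~\ref{lem:refine} and $h\ge n/2$ complete the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:exact}}\label{ap:exact}
Fix a problem in $\mathcal P$. For $\nm y\le1.2r$ we have $|F_i(y)|\le2L_0r^2$ and $\nm{\nabla F_i(y)}\le3L_0r$. Hence $\omega(\nm y/r)F_i(y)$ has Hessian norm at most $C_1L_0$ and gradient norm at most $C_1L_0r$, for a universal $C_1$. Put
\[
\tilde F_i(y)=\omega(\nm y/r)F_i(y)+C_1L_0r^2\Psi(y/r).
\]
By the three-region argument of Appendix~\ref{ap:lower}, $\tilde F_i$ is convex. It is $CL_0$-smooth and $CL_0r$-Lipschitz, and it equals $F_i$ for $\nm y\le1.05r$.

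Let $\rho=\kappa r$ and $\gamma=2\mu\rho$. For small $c$, Lemma~\ref{lem:mask} applies, and we are in its Case II. Draw $\theta$ uniformly from $\mathcal C$, and then draw the array and $H$. Index the functions $\tilde F_i$ by $H$ in increasing order, and put $\tilde F_i=0$ for malicious clients. For $w=(u,y)$, client $i$ answers with the gradient of
\begin{gather*}
f_i(w)=\mu\nm w^2-\ip{\xi_{i,1}}u+\Omega(w)\tilde F_i(y),\\
\Omega(w)=\omega\big(3\nm{w-(\rho\theta,0)}/\rho\big).
\end{gather*}
On the support of $\Omega$ we have $|\tilde F_i|\le CL_0r\rho$. The Hessian of $\Omega\tilde F_i$ thus differs from the positive semidefinite matrix $\Omega\nabla^2\tilde F_i$ by at most $CL_0r/\rho=Cc\mu\le\mu$ in norm. So $f_i$ is $\mu$-strongly convex, and its smoothness is at most $3\mu+CcL\le L$.

Suppose $\mathcal E$ is good. The point $(\bar\xi/(2\mu),y^*)$ is within $\rho/100+\rho/6<\rho/3$ of $(\rho\theta,0)$. Near it, $\Omega=1$ and $\tilde F_i=F_i$, so this point is $w^*$. Its norm is at most $2\rho\le R$. The heterogeneity there is at most $\zeta^2/2+(2L_0r)^2\le\zeta^2$. The instance therefore satisfies Assumptions~\ref{as:1}--\ref{as:2}.

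The algorithm without history draws $\theta$ and the array itself. It simulates training with every $\tilde F_i$ replaced by zero, which needs no evaluations. This simulated run is independent of $\theta$. The supports of $\Omega$ for different $\theta$ are disjoint balls of radius at most $0.4\rho$. Hence, except with probability $Q/|\mathcal C|\le0.01$, no training call lands in the true support, and the simulation coincides with real training.

The algorithm then reveals $H$ and simulates recovery, answering each call with at most one evaluation of $F_i$ and $\nabla F_i$. It returns the $y$-part of $\hat w$. It succeeds with probability at least $0.97\cdot0.9-0.01>0.8$.\hfill$\square$

\end{document}
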